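# Which Medium Is Better for Every Code? An Exact Criterion for Poisson Molecular Channels with ISI and Limited Molecule Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when one diffusion medium can replace another in a concentration based Molecular Communication (MC) system, whatever code is used. The transmitter's storage is refilled by a monotone, left-continuous production function. Each medium is a Poisson channel with Inter-Symbol Interference (ISI), summable coefficients and a constant, possibly zero, background. We show that only means and covariances matter. Suppose that a linear filter, whose taps may be negative, gives the first output the mean of the second and no larger covariance, for every admissible input. Then every code, of any length, has at most twice the error probability on the first medium that it has on the second. If there is no such filter, there are codes of positive rate whose error probability tends to zero on the second medium and to one on the first. Without background, the test does not depend on the production function, and the factor two can be replaced by one exactly when the filter is non-negative with sum at most one. When the production rate is bounded, the capacity of the weaker medium is achievable on all stronger media with no channel knowledge at either end.

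## I. Introduction

In diffusion based MC, a transmitter signals by releasing molecules that it must first produce. The medium spreads each release over many time-slots, and the receiver observes noisy counts. The medium is seldom the one for which the system was designed: the distance changes, the impulse response is only estimated, or its long tail has been dropped from the model. One therefore needs to know when a design made for one medium works on another.

Bafghi, Gohari, Mirmohseni and Nasiri-Kenari [1] introduced a transmitter with a storage and a production function, and gave a sufficient condition. For coefficient sequences $p$ and $\tilde p$, they write $\tilde p\preceq p$ if $\tilde p=q*p$ for a non-negative causal $q$ with sum at most one. A receiver on $p$ can then simulate $\tilde p$ by randomly delaying and discarding its counts. This condition is restrictive. It allows further spreading but never sharpening, since counts cannot be delayed with negative probability.

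In this paper we find the necessary and sufficient condition, for summable coefficients, a constant background and a left-continuous production function. It keeps the convolution and replaces positivity of the filter by a covariance inequality. If the condition holds, the error probability of every code at most doubles, even when no simulation is possible. If it fails, some codes of positive rate fail completely (Theorem 2). For the model of [1], which has no background, Theorem 3 completes the following classification.

| Filter $r$ with $\tilde p=r*p$ | Supremum over codes of (error on $p$)/(error on $\tilde p$) |
|---|---|
| non-negative, with sum at most one | at most $1$ |
| not of that kind, but satisfies the quadratic inequality (10) | in $(1,2]$ |
| does not exist, or violates (10) | $\infty$ |

The criterion has several consequences.

- Its sufficiency extends to exactly counted molecules without background (Theorem 4).
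- In sampled three-dimensional diffusion without background, a nearer receiver generally cannot replace a farther one when the slots are short (Corollary 1).
- With finite storage, it gives error bounds at all blocklengths in terms of Gaussian models and, if the response has no spectral null, in terms of truncated models (Theorem 5).
- With a bounded production rate, the rates that [1] achieves using channel knowledge at one end need no channel knowledge (Theorem 6).

We do not compute the capacity itself, and we do not claim that the condition is necessary for an inequality between two capacities alone.

### A. Related works

The Poisson channel with ISI was studied in [2]. The production constraint was added in [1], and modulation under such constraints is treated in [3].

Channels can be compared by simulation [4], or by the weaker less noisy and more capable orders [5]. The less noisy order has a $\chi^2$ characterization [6], which ranges over all pairs of input distributions. For linear Gaussian models, simulation is already decided by the Fisher information [7]. For location families it is decided by convolution with a probability law, a result of Boll (see [8]). The second part of our Theorem 3 is an analogue of that result for codes.

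The closest results concern scalar Poisson channels without ISI. For the peak-limited continuous-time channel, degradation was characterized in [9]. Kim, Nachman and El Gamal [10] found the less noisy range of the discretized channel, which is larger. Shende and Wagner [11] proved that the less noisy and more capable orders coincide for the continuous-time channel, and characterized them. Our Theorem 1 is a vector counterpart of their theorem. The derivative of mutual information in its proof is of a known type [12]–[14], and the factor two comes from the nearest-neighbor inequality of Cover and Hart [15]. The main new contribution is the solution for channels with ISI of possibly infinite length and a transmitter with memory, where the comparisons at all blocklengths reduce to a condition on one filter.

Section II gives the model. Section III compares general linear media, and Section IV contains the main results. Section V treats media that are known only approximately, and Section VI concludes.

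## II. System Model

### A. Notation and Definitions

Sequences are indexed by $\mathbb Z$ and padded with zeros. We write $e_k$ for the unit impulse at $k$, and $P(z)=\sum_jp_jz^j$. Logarithms are natural, $0/0=0$, and $\operatorname{mmse}(U|Y)=\mathbb E(U-\mathbb E[U|Y])^2$. We use two standard facts.

**(F1)** Let $U$ take finitely many real values. Then $I(U;Y)$ and $\operatorname{mmse}(U|Y)$ are continuous in the law of $(U,Y)$ under total variation, with a modulus depending only on the range of $U$. They are also the limits of the values obtained from increasing finite sets of coordinates of $Y$.

**(F2)** Two sequences of independent Poisson variables with means $\mu$ and $\mu'$ can be coupled so that $\mathbb E\|Y-Y'\|_1=\|\mu-\mu'\|_1$. This number also bounds their total variation distance.

### B. Channel Model

A *medium* is a pair $W=(p,\lambda)$. The coefficients $p=(p_j)_{j\ge0}$ are non-negative with $0<\|p\|_1<\infty$, and $\lambda\ge0$ is the background. Given the releases $x$, the counts are independent, with

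$$Y_j\sim\operatorname{Poisson}(\mu_j(x)),\qquad \mu_j(x)=\lambda+(p*x)_j,\qquad j\in\mathbb Z.\tag{1}$$

The model of [1] has $\lambda=0$. Quantities belonging to a second medium $\tilde W=(\tilde p,\tilde\lambda)$ carry a tilde.

### C. Transmitter Model

The production function $f:[0,\infty)\to[0,\infty)$ is non-decreasing and satisfies $f(s)\ge s$, as in [1]. We also assume that $f(0)>0$ and that $f$ is left-continuous. The storage is empty in slot $0$. A word $x=(x_1,\dots,x_n)$ is *admissible* if

$$s_1=f(0),\qquad 0\le x_i\le s_i,\qquad s_{i+1}=f(s_i-x_i).\tag{2}$$

Let $\mathcal X_n$ be the set of admissible words. The storage size is $\varphi=\lim_if^i(0)$, and the largest production rate is $\Delta_u=\sup_{s\le\varphi}(f(s)-s)$. Either may be infinite. Admissible words satisfy $x_i\le\varphi$ and $\|x\|_1\le n\Delta_u$. We need three more properties.

**(T1)** Lowering entries preserves admissibility, and $[0,f(0)]^n\subseteq\mathcal X_n$.

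**(T2)** A concatenation of admissible words is admissible.

**(T3)** If $x\in\mathcal X_n$ and $0<\theta<1$, then $\theta x+\epsilon\mathbf 1\in\mathcal X_n$ for all small $\epsilon>0$.

The first two follow from monotonicity of $f$ and from $s_i\ge f(0)$. For the third, the levels $s_i'$ of the word $\theta x$ satisfy $s_i'\ge s_i>\theta x_i$. By induction and left-continuity, the levels of $\theta x+\epsilon\mathbf 1$ tend to $s_i'$ as $\epsilon\downarrow0$.

### D. Channel Capacity

A code of length $n$ is a list of $M$ equally likely words of $\mathcal X_n$, and its rate is $n^{-1}\log M$. We write $P_e(W)$ for its average error probability under optimal decoding from the whole output. The capacity $\mathcal C(W)$ is the supremum of the rates attained by codes with $n\to\infty$ and $P_e(W)\to0$. When $\Delta_u<\infty$, Theorem 6 shows that the capacity is unchanged if the decoder stops at slot $n$.

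## III. MC Network With a General Linear Medium

In this section the medium need not be time-invariant. The input is $x\in[0,\infty)^n$, and there are countably many independent Poisson outputs with means $\mu(x)=b+Ax$. Here $b\ge0$, and $A$ is non-negative with summable columns. For $x$ with positive entries, the Fisher information in the direction $h\in\mathbb R^n$ is

$$J_x(h)=\sum_j\frac{(Ah)_j^2}{\mu_j(x)}.\tag{3}$$

It is finite, because the Cauchy–Schwarz inequality gives

$$\frac{(Ah)_j^2}{\mu_j(x)}\le\sum_iA_{ji}\frac{h_i^2}{x_i}.\tag{4}$$

**Theorem 1.** Consider two such channels and a convex set $\mathcal K\subseteq[0,\infty)^n$ with non-empty interior. Let $(U,X)$ range over finitely valued pairs with $U$ real, $X\in\mathcal K$ and $U\to X\to(Y,\tilde Y)$. The following are equivalent.

- (a) $J_x(h)\ge\tilde J_x(h)$ for all $h$ and all interior points $x$ of $\mathcal K$.
- (b) $\operatorname{mmse}(U|Y)\le\operatorname{mmse}(U|\tilde Y)$ for all $(U,X)$.
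- (c) $I(U;Y)\ge I(U;\tilde Y)$ for all $(U,X)$.
- (d) $I(X;Y)\ge I(X;\tilde Y)$ for all $X$.

*Proof.* We begin with a truncation. For a finite set $F$ of outputs, let $Y^F$ be the restriction of $Y$ to $F$. Let $Y^{F+}=(Y^F,Z)$, where the additional counts are conditionally independent and

$$Z_i\sim\operatorname{Poisson}\Big(x_i\sum_{j\notin F}A_{ji}\Big),\qquad 1\le i\le n.$$

Splitting each $Z_i$ at random among the outputs $j\notin F$, and adding background, generates $Y$ from $Y^{F+}$. By (4), $J_x^F\le J_x\le J_x^{F+}$. As $F$ grows, both bounds tend to $J_x$ and $\Pr[Z\ne0]\to0$.

Assume (a). Then (a) also holds for the pair $Y^{F+}$, $\tilde Y^{\tilde F}$. By (F1) and (F2), it suffices to prove (b) and (c) for finitely many outputs and for $X$ in the interior of $\mathcal K$. After discarding outputs that are identically zero, all means are positive.

Let $(u_\alpha,x_\alpha)$ be the values of $(U,X)$. For $s,t>0$, let $O$ consist of conditionally independent Poisson vectors with means $s\mu(X)$ and $t\tilde\mu(X)$. Put

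$$w_\alpha(o)=\Pr[(U,X)=(u_\alpha,x_\alpha),\,O=o],\qquad G(s,t)=\sum_o\Phi(w(o)).$$

With $w_{[u]}=\sum_{\alpha:u_\alpha=u}w_\alpha$, we use the two functions

$$\Phi_1(w)=\frac{(\sum_\alpha u_\alpha w_\alpha)^2}{\|w\|_1},\qquad \Phi_2(w)=\sum_uw_{[u]}\log\frac{w_{[u]}}{\|w\|_1}.$$

They give $G_1=\mathbb EU^2-\operatorname{mmse}(U|O)$ and $G_2=-H(U|O)$. Both are homogeneous of degree one.

Write $\mu_jw$ for the vector $(\mu_j(x_\alpha)w_\alpha)_\alpha$. Then

$$\partial_sw(o)=\sum_j\big[\mu_jw(o-e_j)-\mu_jw(o)\big],\qquad \mu_jw(o-e_j)=\frac{o_j}{s}\,w(o).$$

By Euler's identity, $\langle\nabla\Phi(w(o)),\mu_jw(o-e_j)\rangle=\Phi(\mu_jw(o-e_j))$. The gradient is $O(1+\|o\|_1)$, locally uniformly in $(s,t)$, and the weights have Poisson tails. We may therefore differentiate term by term and shift the summation index:

$$\partial_sG=\sum_o\sum_j\big[\Phi(\mu_jw(o))-\langle\nabla\Phi(w(o)),\mu_jw(o)\rangle\big].\tag{5}$$

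Let $\hat X=\mathbb E[X|O]$. For $\Phi_1$, the bracket in (5) is

$$\Pr[O=o]\,\frac{\operatorname{Cov}(U,\mu_j(X)\,|\,o)^2}{\mathbb E[\mu_j(X)|o]}.$$

Since $\mu$ is affine, this gives

$$\partial_sG_1=\mathbb E\,J_{\hat X}\big(\operatorname{Cov}(X,U|O)\big).\tag{6}$$

For $\Phi_2$, the bracket is $\sum_uw_{[u]}\,\mu_j(\hat X_u)\log(\mu_j(\hat X_u)/\mu_j(\hat X))$, where $\hat X_u=\mathbb E[X|U=u,O]$. With $\Psi(x)=\sum_j\mu_j(x)\log\mu_j(x)$, this gives

$$\partial_sG_2=\mathbb E\big[\Psi(\mathbb E[X|U,O])-\Psi(\hat X)\big].\tag{7}$$

The derivatives in $t$ have the same form with $\tilde J$ and $\tilde\Psi$, and with the same conditional expectations. The Hessian of $\Psi$ is $J_x$, so (a) makes $\Psi-\tilde\Psi$ convex. By (6), (7) and Jensen's inequality, $\partial_sG\ge\partial_tG$ in both cases. Thus $G(s,1-s)$ is non-decreasing in $s$. It is continuous on $[0,1]$ by (F1) and (F2), and comparing the endpoints proves (b) and (c).

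Clearly (c) implies (d). Finally, let $x$ have positive entries, let $B$ be a uniform sign, and put $X=x+\epsilon Bh$. As $\epsilon\to0$,

$$I(B;Y)=\tfrac12\epsilon^2J_x(h)+o(\epsilon^2),\qquad \operatorname{mmse}(B|Y)=1-\epsilon^2J_x(h)+o(\epsilon^2).\tag{8}$$

For finitely many outputs this follows by dominated convergence from

$$\mathbb E[B|Y]=\tanh\Big(\epsilon\sum_j(Ah)_j\Big(\frac{Y_j}{\mu_j(x)}-1\Big)+O(\epsilon^3\|Y\|_1)\Big).$$

The general case follows by data processing, since $Y$ lies between $Y^F$ and $Y^{F+}$. By (8), each of (b) and (d) implies (a). ∎

## IV. MC Network With ISI

We return to the media of (1). For a real filter $r\in\ell^2(\mathbb Z)$ and a finitely supported real sequence $u$, we write throughout

$$v_j=\sum_kr_{k-j}u_k .$$

**Definition 1.** We write $\tilde W\sqsubseteq W$ if there is a real $r\in\ell^2(\mathbb Z)$ with $\tilde p=r*p$ such that

$$\sum_j\mu_j(x)\,v_j^2\le\sum_k\tilde\mu_k(x)\,u_k^2\tag{9}$$

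for every admissible word $x$ and every finitely supported $u$.

In words, the equalized counts $\tilde\lambda+r*(Y-\lambda)$ have the mean of $\tilde Y$ and at most its covariance. They need not be integers, or even non-negative.

There is only one candidate for $r$. The function $P$ is bounded, analytic and not identically zero in the unit disc, so $P(e^{i\omega})\ne0$ for almost every $\omega$. Hence $r$ must be the sequence of Fourier coefficients of $\tilde P/P$.

**Example 1.** Let $r\ge0$ and $\|r\|_1\le1$. Then $v_j^2\le\sum_kr_{k-j}u_k^2$, so (9) holds whenever $\tilde\lambda\ge\lambda\|r\|_1$. Thus $\sqsubseteq$ contains the order of [1].

**Example 2.** Let $\tilde p=gp$ with $g>1$. Then $r=ge_0$, and (9) becomes

$$g(g-1)\sup_{x,j}\,(p*x)_j\le\tilde\lambda-g^2\lambda .$$

Without ISI the supremum is $p_0\varphi$, and we recover the less noisy threshold of [10]. In the presence of background, the comparison can therefore depend on the storage.

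We can now state the main results.

**Theorem 2.** Let $W$ and $\tilde W$ be media, and let $f$ be as in Section II-C.

1. If $\tilde W\sqsubseteq W$, then every code satisfies $1-P_e(W)\ge(1-P_e(\tilde W))^2$, and hence
$$P_e(W)\le2P_e(\tilde W).$$
Moreover, $I(U;Y)\ge I(U;\tilde Y)$ for all finitely valued $(U,X)$ with $X$ admissible and $U\to X\to(Y,\tilde Y)$.
2. Otherwise, there is a sequence of codes, with rates bounded away from zero, for which
$$P_e(\tilde W)\to0\quad\text{and}\quad P_e(W)\to1 .$$
With a randomized encoder, a message of positive rate can be sent reliably over $\tilde W$ while being asymptotically independent, in total variation, of the output of $W$.

**Theorem 3.** Assume that $\lambda=\tilde\lambda=0$.

1. Whatever $f$ is, $\tilde W\sqsubseteq W$ if and only if $\tilde p=r*p$ for a real $r\in\ell^2(\mathbb Z)$ such that, for all finitely supported $u$,
$$\sum_jp_j\Big(\sum_kr_{k-j}u_k\Big)^2\le\sum_k\tilde p_ku_k^2 .\tag{10}$$
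2. Every code satisfies $P_e(W)\le P_e(\tilde W)$ if and only if $\tilde p=q*p$ for a non-negative $q$ on $\mathbb Z$ with $\|q\|_1\le1$.
3. If $p_0>0$ and $\tilde W\sqsubseteq W$, then $r_k=0$ for $k<0$, and every zero of $P$ in the open unit disc is a zero of $\tilde P$. In particular, for $p_0>0$ the condition in part 2 is exactly $\tilde p\preceq p$.

**Theorem 4.** Assume that $\|p\|_1,\|\tilde p\|_1\le1$, that $\tilde p=r*p$, and that (10) holds. Replace (1) by the following model without background. The releases are integers, and each molecule, independently, is counted once after a delay $j$ with probability $p_j$, or is never counted. Then the error probability of every code on $p$ is again at most twice that on $\tilde p$.

**Remark 1.** For finite responses, testing (10) takes one polynomial division and one eigenvalue computation. Replacing $p$ by $\gamma p$ divides the left side of (10) by $\gamma$. When $r$ exists, the supremum of the ratio of the two sides is therefore the exact gain that $p$ needs in order to replace $\tilde p$.

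**Remark 2.** Negative taps do occur, even at equal total gain. Take

$$p=(11,11),\qquad \tilde p=(3,6,2,2,6,3),\qquad r=\tfrac1{11}(3,3,-1,3,3).$$

The two vectors $\big(r_{k-j}\sqrt{p_j/\tilde p_k}\big)_{0\le k\le5}$, for $j=0,1$, are orthonormal. So (10) is Bessel's inequality. By Theorems 2 and 3, some code does worse on $p$ than on $\tilde p$, but none by more than a factor of two.

*Proof of Theorem 2, part 1.* By Lemma 1 in the Appendix, condition (a) of Theorem 1 holds on the convex hull of $\mathcal X_n$. Condition (c) is then the stated information inequality.

Let $\pi_m$ and $\tilde\pi_m$ be the posterior probabilities of message $m$ on the two media. Condition (b), applied to the indicator of message $m$, gives $\mathbb E\pi_m^2\ge\mathbb E\tilde\pi_m^2$. Therefore

$$1-P_e(W)=\mathbb E\max_m\pi_m\ge\mathbb E\sum_m\pi_m^2\ge\mathbb E\sum_m\tilde\pi_m^2\ge\big(\mathbb E\max_m\tilde\pi_m\big)^2=(1-P_e(\tilde W))^2.\qquad∎$$

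*Proof of Theorem 2, part 2.* We find two release patterns that $\tilde W$ distinguishes better than $W$, and use them as a binary alphabet.

By Lemma 1, $\tilde J_x(h)>J_x(h)$ for some $h$ and some interior point $x$ of some $\mathcal X_\ell$. By (8), we can fix $\epsilon$ so that $x^\pm=x\pm\epsilon h$ are admissible with positive entries, and

$$I(B;\tilde Y)>I_0:=I(B;Y).$$

Outputs with $j\le0$ carry no information. So, for a large $K$, the finitely valued statistic $T=(\min(\tilde Y_j,K))_{1\le j\le K}$ satisfies $I(B;T)=I_0+6\delta$ with $\delta>0$.

The two conditional laws of $T$ have the same support. Define $\imath(b,t)=\log(\Pr[T=t|B=b]/\Pr[T=t])$ on that support, and $\imath=0$ elsewhere. Then $|\imath|\le c$ for some $c\ge1$, and $\mathbb Ee^{\imath(B,t)}=1$ for every fixed $t$.

Pad $x^\pm$ with zeros to blocks of length $L\ge\max(\ell,K)$. Call a count *overflow* if it is caused by a block and occurs after that block ends. On either medium, the expected overflow of a block is at most

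$$\eta=\max_\pm\|x^\pm\|_1\sum_{j>L-\ell}(p_j+\tilde p_j).$$

Fix $L$ so large that $4c\eta<\delta$. Let $M=M_1M_2$, where $M_1=\lceil e^{2N\delta}\rceil$ and $M_2=\lceil e^{N(I_0+2\delta)}\rceil$. Draw $M$ codewords, each made of $N$ blocks with independent uniform signs. They are admissible by (T2).

*Decoding on $\tilde W$.* The receiver computes $T$ in each block and scores each codeword by the sum of the values of $\imath$. Without overflow, the true score is $N(I_0+6\delta)+o(N)$ in probability. With probability tending to one there are at most $2N\eta$ overflow counts, and they change the score by at most $4cN\eta$. The true score therefore exceeds $N(I_0+5\delta)$ with probability tending to one.

Any other codeword is independent of the output. By Markov's inequality, it passes this threshold with probability at most $e^{-N(I_0+5\delta)}$. The union bound gives $\mathbb EP_e(\tilde W)\to0$.

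*Decoding on $W$.* Give the receiver, for each block, its counts without overflow and, separately, the overflow that it causes. This is a memoryless channel $B\to V$ from which $Y$ can be generated.

Under either sign the overflow is empty with probability at least $1-\eta$. By comparison with an erasure channel, it carries at most $\eta\log2$ nats. The two parts of $V$ are independent given $B$, so $I(B;V)\le I_0+\delta$. Let $\imath_V$ be the information density of this channel. Splitting the event of correct decoding at a threshold gives

$$\mathbb E[1-P_e(W)]\le\Pr\Big[\sum_{i=1}^N\imath_V(B_i,V_i)>N(I_0+2\delta)\Big]+\frac{e^{N(I_0+2\delta)}}{M}\longrightarrow0 .$$

*Secrecy.* Divide the code into $M_1$ bins of size $M_2$. The message selects a bin, and the encoder sends a uniformly chosen word from it. The soft covering lemma [16] states that an i.i.d. random codebook with rate above $I(B;V)$ induces an output law whose expected total variation distance from the i.i.d. output law tends to zero. It applies to each bin.

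Thus $P_e(\tilde W)$, $1-P_e(W)$ and the average of these distances all tend to zero in expectation. Some sequence of codes makes all three tend to zero. ∎

*Proof of Theorem 3.* For the word $x=f(0)e_1$, inequality (9) is a shift of (10). Conversely, (9) is always a non-negative combination of shifts of (10). This proves part 1.

For part 3, put $u=e_k$ in (10). This gives $p_0r_k^2\le\tilde p_k$, so $r_k=0$ for $k<0$. Hence $\tilde P(z)=P(z)\sum_{k\ge0}r_kz^k$ in the open disc. The last assertion of part 3 follows from Example 1.

Sufficiency in part 2 is the simulation of [1]: move each count by $k$ slots with probability $q_k$, and discard it with the remaining probability.

For necessity, let $h$ be a real sequence supported on $[0,\ell]$, and let $\sigma=\sum_ih_i$. Consider the $M$ codewords

$$x_i^{(m)}=\epsilon\big(\|h\|_\infty+h_{i-m}\big),\qquad 1\le i\le M+\ell,\quad 1\le m\le M.$$

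They are admissible for small $\epsilon$, and they all have the same sum. In $M(1-P_e)=\sum_y\max_m\Pr[y|m]$, the outputs with two or more counts contribute $O(\epsilon^2)$. Adding the outputs with zero or one count gives

$$M(1-P_e(W))=1+\epsilon\big[S_M(p*h)-\sigma\|p\|_1\big]+O(\epsilon^2),$$

where $S_M(g)=\sum_j\max_{1\le m\le M}g_{j-m}$.

For $g\in\ell^1$ we have $S_M(g)/M\to\sup_jg_j$. This is clear for finitely supported $g$, and it extends because $|S_M(g)-S_M(g')|\le M\|g-g'\|_1$. In the inequality $P_e(W)\le P_e(\tilde W)$, let $\epsilon\to0$ and then $M\to\infty$. We obtain

$$\sup_j\,(\tilde p*h)_j\le\sup_j\,(p*h)_j .\tag{11}$$

By shift invariance, (11) holds for every finitely supported $h$.

By (11), the map $p*h\mapsto(\tilde p*h)_0$ is a well-defined linear functional, dominated by the sublinear functional $g\mapsto\sup_jg_j$. The Hahn–Banach theorem extends it, with the same bound, to all sequences tending to zero. The extension has the form $g\mapsto\sum_kq_kg_{-k}$ with $q\in\ell^1$.

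Testing the bound on $-e_{-k}$ gives $q_k\ge0$. Testing it on indicators of long intervals gives $\|q\|_1\le1$. Taking $h=e_{-j}$ gives $\tilde p_j=\sum_kq_kp_{j-k}$. ∎

*Proof of Theorem 4.* The counts are now dependent, so Theorem 1 does not apply. Instead we transfer estimators one molecule at a time.

Let $\infty$ be the arrival time of a molecule that is never counted. Fix a finite set $F$ of slots, and let $\mathcal V$ be the space of functions on $\mathbb Z\cup\{\infty\}$ that are constant outside $F$. Write $a\in\mathcal V$ as $a=c+u$, with $c$ constant and $u$ supported on $F$. Define $\mathsf Ka=c+v$, with $v_\infty=0$.

Let $\tau$ and $\tilde\tau$ be the arrival times, on the two media, of a molecule released in any given slot. The identity $\tilde p=r*p$ and a shift of (10) give

$$\mathbb E\,\mathsf Ka(\tau)=\mathbb E\,a(\tilde\tau),\qquad \mathbb E\,(\mathsf Ka(\tau))^2\le\mathbb E\,a(\tilde\tau)^2 .$$

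Let $G$ be any function of the counts in $F$. When $N$ molecules are released, it is a symmetric element $G_N$ of $\mathcal V^{\otimes N}$. Put $G_N'=\mathsf K^{\otimes N}G_N$, which is also symmetric. Since $\mathsf Ka(\infty)=a(\infty)$, we have $G'_{N+1}(\cdot,\infty)=G'_N$. These functions therefore define a single function $G'$ of the received counts, which needs no knowledge of $N$.

The molecules are independent, so the two displayed relations can be applied to one coordinate after another. For every input, $G'(Y)$ thus has the mean of $G(\tilde Y)$ and no larger second moment. Hence $\mathbb E(U-G'(Y))^2\le\mathbb E(U-G(\tilde Y))^2$ for every function $U$ of the message. Optimizing $G$ and enlarging $F$ gives $\operatorname{mmse}(U|Y)\le\operatorname{mmse}(U|\tilde Y)$. We conclude as in part 1 of Theorem 2. ∎

We now apply the criterion to free diffusion in three dimensions, with diffusion coefficient $D$ and slot length $T_s$. A small transparent receiver at distance $d$, sampling at the end of each slot, has

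$$p_j=\kappa\,(j+1)^{-3/2}e^{-a/(j+1)},\qquad a=\frac{d^2}{4DT_s},$$

where $\kappa>0$ is its gain.

**Corollary 1.** Let $W$ and $\tilde W$ be two such media without background, with $a\ge6$. For every $\tilde a$ outside a discrete set depending only on $a$, and for all gains $\kappa,\tilde\kappa$, part 2 of Theorem 2 applies. In particular, a farther receiver can then be sent messages at a positive rate that are secret from a nearer receiver with larger gain.

*Proof.* Let $P_a$ be the series with $\kappa=1$, and put $z_a=-2p_0/p_1=-2^{5/2}e^{-a/2}$. For $a\ge6$,

$$z_a^2=32e^{-a}<0.08,\qquad \max_jp_j\le\Big(\frac3{2ea}\Big)^{3/2}<0.028 .$$

Dropping the negative terms of degree three and higher, we get

$$P_a(z_a)\le-e^{-a}+\frac{0.028\cdot32\,e^{-a}}{0.92}<0<P_a(0).$$

So $P_a$ has a zero $z\in(-0.3,0)$. The function $\tilde a\mapsto P_{\tilde a}(z)$ is entire. It is positive at $\tilde a=0$, where the series alternates with decreasing terms. Its zeros are therefore isolated. For every other $\tilde a$, part 3 of Theorem 3 excludes $\tilde W\sqsubseteq W$. ∎

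**Remark 3.** If $a$ ranges over a non-degenerate interval in $[6,\infty)$, these zeros take infinitely many values in $(-0.3,0)$. Any $\tilde p$ with $\tilde p\preceq p$ throughout the interval then has $\tilde P\equiv0$. So the order of [1] gives no positive rate for such a range of distances.

## V. MC Network With Uncertain ISI

With finite storage, and for responses with no zero on the unit circle, this rigidity disappears once the reference medium is allowed a little extra background. Let $P_e^G(\sigma^2)$ be the optimal error probability of a code when the output is $p*x$ plus white Gaussian noise of variance $\sigma^2$.

**Theorem 5.** Assume that $\varphi<\infty$. Let $W=(p,\lambda)$ and $\bar\mu\ge\lambda+\varphi\|p\|_1$.

1. Let $\epsilon>0$, and let $p'$ be a coefficient sequence with $\|p-p'\|_1\le\epsilon\rho$, where $\rho=\min_\omega|P(e^{i\omega})|>0$. Then
$$\Big(\frac{p'}{1+\epsilon},\ \frac{\lambda+2\epsilon\bar\mu}{1+\epsilon}\Big)\sqsubseteq W .$$
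2. Every code satisfies $P_e(W)\le2P_e^G(\bar\mu)$. If $\lambda>0$, it also satisfies $P_e(W)\ge\frac12P_e^G(\lambda)$.

**Theorem 6.** Assume that $\Delta_u<\infty$. Let $\mathcal P$ be a class of media with $\tilde W\sqsubseteq W$ for all $W\in\mathcal P$, and let $R<\mathcal C(\tilde W)$. There is one sequence of codes and decoders, of rate at least $R$, whose error probability tends to zero for each $W\in\mathcal P$. The decoders stop at the end of the block, and neither end knows $W$.

**Remark 4.** In Theorem 5, $p'$ may be a truncation or an estimate of $p$, and the penalty does not grow with the blocklength. Every small $\ell^1$ ball around a response without zeros on the unit circle thus has a common lower bound close to its center, to which Theorem 6 applies. Part 2 uses only the one-tap filters of Example 2, for which the underlying comparison is the scalar one of [10], [11].

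**Remark 5.** For summable coefficients and $\Delta_u<\infty$, Theorem 6 attains the rates of [1, Theorems 4 and 5] without channel knowledge and without concavity of $f$. The convergence is not claimed to be uniform over $\mathcal P$.

*Proof of Theorem 5.* In part 1, the filter has transfer function $(1+E)/(1+\epsilon)$, where $E=(P'-P)/P$ satisfies $|E|\le\epsilon$ on the unit circle. Hence $v=(u+u')/(1+\epsilon)$ with $\|u'\|_2\le\epsilon\|u\|_2$. Using $(u_j+u_j')^2\le(1+\epsilon)(u_j^2+u_j'^2/\epsilon)$ and $\mu_j(x)\le\bar\mu$, we get

$$\sum_j\mu_j(x)v_j^2\le\frac1{1+\epsilon}\sum_k\big(\mu_k(x)+\epsilon\bar\mu\big)u_k^2 .$$

Also $\mu_k(x)\le\lambda+(p'*x)_k+\epsilon\rho\varphi$, and $\rho\varphi\le\bar\mu$. This proves (9).

For part 2, let $W_N=(Np,N^2\sigma^2)$ with $N\ge1$. If $\sigma^2=\bar\mu$, the filter $Ne_0$ gives $W_N\sqsubseteq W$. If $\sigma^2=\lambda$, the filter $e_0/N$ gives $W\sqsubseteq W_N$. By Theorem 2, it remains to show that $P_e(W_N)\to P_e^G(\sigma^2)$ for a fixed code.

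Let $g^m=p*x^{(m)}\in\ell^1$. The likelihood ratio $L_m$ of message $m$ against silence satisfies

$$\log L_m=\sum_j\Big[Y_j\log\Big(1+\frac{g_j^m}{N\sigma^2}\Big)-Ng_j^m\Big].$$

Under silence, the logarithm of the joint characteristic function of the variables $\log L_m$, at $(t_m)$, equals

$$-\frac{i}{2\sigma^2}\sum_mt_m\|g^m\|_2^2-\frac1{2\sigma^2}\Big\|\sum_mt_mg^m\Big\|_2^2+O(1/N).$$

The limit is that of the Gaussian log-likelihood ratios. Moreover, $\mathbb EL_m^2=\exp(\|g^m\|_2^2/\sigma^2)$ for every $N$. By uniform integrability, $1-P_e(W_N)=M^{-1}\mathbb E\max_mL_m$ converges to its Gaussian value. ∎

*Proof of Theorem 6.* We first build a list decoder that does not depend on $W$. We then shorten the list by passing to random subcodes, and remove the randomness by Ahlswede's elimination technique [17].

Take $R'\in(R,\mathcal C(\tilde W))$ and codes of length $n$ with $M\ge e^{nR'}$ and $P_e(\tilde W)\to0$. Fix $\epsilon\in(0,1)$, and append $\lceil\epsilon n\rceil$ silent slots to reach length $N$.

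*The preamble.* In front of the codeword we send an index $\nu\in\{1,\dots,n^3\}$. Each of its bits occupies two runs of $\lceil\sqrt n\,\rceil$ slots. The bit selects the run in which $f(0)$ is released in every slot, and the other run is silent. For a fixed medium, the difference of the two total counts has mean $\pm(f(0)\|p\|_1+o(1))\sqrt n$ and variance $O(\sqrt n)$. By Chebyshev's inequality, the signs of these differences recover $\nu$ with probability tending to one. The preamble has length $o(n)$.

*The list.* Let $W_1,W_2,\dots$ be dense in $\mathcal P$ for the distance $\|p-p'\|_1+|\lambda-\lambda'|$. Consider $W_k$ without the preamble. Its whole output can be generated from the first $N$ counts and the late counts $Z$ defined in the proof of Theorem 1. By Theorem 2, some decoder $\psi_k(y',z)$ using these has error probability at most $2P_e(\tilde W)$. For fixed $k$,

$$\mathbb E\|Z\|_1\le n\Delta_u\sum_{j>\epsilon n}p_j^{(k)}=o(n).$$

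Let $y$ be the $N$ counts actually received after the preamble, and define

$$\mathcal L(y)=\{\psi_k(y',z):\ k\le n,\ \|y'-y\|_1+\|z\|_1\le\epsilon n\}.$$

Counting integer points in an $\ell^1$ ball gives, for large $n$,

$$|\mathcal L(y)|\le n\,2^{\epsilon n}\binom{N+n+\lfloor\epsilon n\rfloor}{\lfloor\epsilon n\rfloor}\le e^{n\beta},$$

where $\beta\to0$ as $\epsilon\to0$.

Let $\alpha_n(W)$ be the probability that the list misses the message, maximized over preambles. By (F2), we can couple $y$ with the output $y'$ of $W_k$ so that

$$\mathbb E\|y-y'\|_1\le(\Delta_u+2)\,n\operatorname{dist}(W,W_k)+o(n).$$

The last term accounts for the molecules of the preamble. Markov's inequality gives $\limsup_n\alpha_n(W)\le(\Delta_u+2)\operatorname{dist}(W,W_k)/\epsilon$ for every $k$. Hence $\alpha_n(W)\to0$ for each $W\in\mathcal P$.

*The subcodes.* For each $\nu$, independently draw $M'=\lfloor Me^{-n\beta}/n\rfloor$ of the original messages, uniformly with replacement. The new message $(\nu,i)$ is sent as the preamble $\nu$ followed by the codeword of the $i$-th draw. The receiver decodes $\nu$ and looks for a unique $i$ whose draw lies in $\mathcal L(y)$.

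Let $E_\nu(W)$ be the error probability of this second step when it is run with the true $\nu$. As functions of the draws, these variables are independent, lie in $[0,1]$, and have means at most $\alpha_n(W)+1/n$. By Hoeffding's inequality, their average exceeds this bound by $n^{-1/2}$ with probability at most $e^{-2n^2}$.

For large $n$, the output within the block depends on $W$ only through $(\lambda,p_0,\dots,p_{2n})$. Divide $[0,n]^{2n+2}$ into $e^{O(n\log n)}$ cubes of side $n^{-3}$. By (F2), $E_\nu$ and $\alpha_n$ vary by $O(1/n)$ within a cube. Apply the union bound to one member of $\mathcal P$ from each cube that contains one. This yields draws for which the average of $E_\nu(W)$ is at most $\alpha_n(W)+o(1)$ for all members of $\mathcal P$ in these cubes. Every fixed $W$ lies in one of the cubes for large $n$.

The rate is at least $(R'-\beta)/(1+\epsilon)-o(1)$, which exceeds $R$ for small $\epsilon$. ∎

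## VI. Conclusions

For a production-limited transmitter and Poisson media with summable ISI, we determined when one medium can replace another for every code. The condition is that a linear equalizer match the means without exceeding the covariance. When it holds, error probabilities at most double. When it fails, the other medium supports secret communication at a positive rate. Without background and with $p_0>0$, the order of [1] is exactly the case in which no code loses at all. We do not know whether the factor two is the best possible for these channels.

## Appendix

**Lemma 1.** If $\tilde W\sqsubseteq W$, then $\tilde J_x\le J_x$ for every $n$ and every $x$ with positive entries in the convex hull of $\mathcal X_n$. Conversely, if $\tilde J_x\le J_x$ at every interior point of every $\mathcal X_n$, then $\tilde W\sqsubseteq W$.

*Proof.* Assume that $\tilde W\sqsubseteq W$. Inequality (9) is affine in $x$, so it holds on the convex hull. Since $\tilde p=r*p$, we have $\langle u,\tilde p*h\rangle=\langle v,p*h\rangle$. Because $x$ has positive entries, $(p*h)_j=0$ whenever $\mu_j(x)=0$, and likewise for $\tilde W$. Completing the square gives

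$$2\langle u,\tilde p*h\rangle-\sum_k\tilde\mu_k(x)u_k^2\le2\langle v,p*h\rangle-\sum_j\mu_j(x)v_j^2\le J_x(h).$$

The supremum of the left side over finitely supported $u$ is $\tilde J_x(h)$. This proves the first assertion.

For the converse, fix $x\in\mathcal X_n$ and $\theta\in(0,1)$. By (T3), take $\epsilon\le f(0)/2$ so small that $\theta x+2\epsilon\mathbf 1\in\mathcal X_n$. For $N\ge n$, put

$$x^N=\theta x+\epsilon\mathbf 1_{[-N,N]} .$$

The sequence $\theta x+2\epsilon\mathbf 1_{[-N,N]}$, shifted to start in slot $1$, is admissible by (T1) and (T2). By (T1), the same shift of $x^N$ is an interior point of $\mathcal X_{2N+1}$. Time invariance then gives $\tilde J_{x^N}(h)\le J_{x^N}(h)<\infty$ for every $h$ supported on $[-N,N]$.

As $N\to\infty$, the denominators in (3) increase to

$$m_j=\mu_j(\theta x)+\epsilon\|p\|_1,\qquad \tilde m_j=\tilde\mu_j(\theta x)+\epsilon\|\tilde p\|_1 .$$

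By dominated convergence, every finitely supported real $h$ satisfies

$$\sum_j\frac{(\tilde p*h)_j^2}{\tilde m_j}\le\sum_j\frac{(p*h)_j^2}{m_j}.\tag{12}$$

The weights $m_j$ and $\tilde m_j$ are bounded above and bounded away from zero. Hence $\|\tilde p*h\|_2\le C\|p*h\|_2$ for some constant $C$. This extends to complex $h$ by adding the real and imaginary parts. Take $h$ to be a complex exponential restricted to a long interval. Parseval's identity and Fejér's theorem then give $|\tilde P|\le C|P|$ on the unit circle.

Thus $\tilde P/P$ is essentially bounded. Its Fourier coefficients form a real sequence $r\in\ell^2$ with $\tilde p=r*p$, and convolution by $r$ is a bounded operator $\mathsf R$ on $\ell^2$. This $r$ does not depend on $x$, $\theta$ or $\epsilon$.

Since $P\ne0$ almost everywhere on the circle, no non-zero element of $\ell^2$ is orthogonal to all shifts of $p$. The sequences $p*h$ are therefore dense in $\ell^2$. So (12) says that

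$$\operatorname{diag}(\tilde m)^{-1/2}\,\mathsf R\,\operatorname{diag}(m)^{1/2}$$

is a contraction on $\ell^2$. Its adjoint is a contraction as well, which means that

$$\sum_jm_jv_j^2\le\sum_k\tilde m_ku_k^2 .$$

Letting $\epsilon\to0$ and then $\theta\to1$ gives (9). ∎
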